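# LOSSLESS EARLY REJECTION: HOW MANY VALIDATION ROWS AN EXACT SOFTMAX SELECTION CAN SKIP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Certified early rejection lets a prompt optimizer abandon weak candidates with a small probability of error. Its guarantee concerns the candidates presented, and says nothing about the search that presents them. We ask how many rows can be skipped while the law of the whole run stays *exactly* what it was, for every score matrix.

We answer this for softmax selection, where candidate $j$, with accuracy $p_j$ on $n$ rows, is drawn with probability $\pi_j\propto w_je^{\lambda p_j}$. Let $g_j$ be the absolute log-odds of $\pi_j$. For $\lambda\ge1$, one sampler, given no information about the scores, draws exactly from $\pi$ after reading $O(\lambda+\lambda^2/(1+g_j))$ rows of candidate $j$ in expectation. Capped at $n$, this is optimal up to a constant factor for each candidate separately, even against samplers designed for the true counts. The lower bound assumes binary scores, large enough $\lambda$ and $n$, and that the candidate's accuracy and its break-even accuracy are bounded away from 0 and 1. For $m$ candidates the total is $O(m\lambda+m\lambda^2/\log m)$, against $O(m^2\lambda^4\log(m\lambda))$ for the exponential Bernoulli race of Dughmi et al.

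We also find the limiting ceiling in closed form. Suppose scores are binary, $\beta=\lambda/n\to0$, $\pi_j\to0$, and $\sigma_j^2=p_j(1-p_j)$ is bounded below. Then the largest share of the candidate's rows that can be skipped is $2\Delta_j/(\beta\sigma_j^2+2\Delta_j)+o(1)$, where $\Delta_j=g_j/\lambda$. Samplers that do not know the counts come arbitrarily close to it. An adaptive optimizer that sees scores only through softmax draws and explicit full evaluations can use these samplers without changing the distribution of anything it returns.

## 1 INTRODUCTION

Most of the task-model calls in a prompt optimizer go to candidates that lose. Anonymous (2026) computes how many of those calls a score-blind rule can avoid if a winner may be discarded with probability $\alpha$. That paper also shows that one such error budget covers a fixed stream of candidates. In a live run, however, each decision affects what is proposed next. In 21–27 of its 54 GEPA runs, an ancestor of the final prompt would have been rejected, and its live experiments leave open whether the returned prompts get worse.

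What a developer wants to know is that the cheaper optimizer is as good as the original. The strongest form of that statement is equality in law. Call an evaluation scheme *lossless* if every decision has exactly the distribution it would have under full evaluation. The returned prompt and its test accuracy then keep their distribution too, however long the run.

For a deterministic comparison of a given candidate with a known incumbent, little can be done. The unread rows might all be correct, so a rule without error must wait until the candidate cannot catch up. But evolutionary search often selects at random, and a standard choice is softmax, or Boltzmann, selection (for example, Romera-Paredes et al., 2024). We show that this randomness can absorb all the uncertainty about the unread rows, and we determine how much reading remains.

**Contributions.**

- **The order of the lossless cost.** One exact sampler reads $O(\lambda+\lambda^2/(1+g_j))$ rows of each candidate. For binary scores away from the boundary, and $\lambda,n$ above a constant, no exact sampler improves on it by more than a constant factor on even one candidate (Theorem 1).
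- **A closed-form ceiling.** For an unlikely candidate with nondegenerate binary scores and $\lambda=o(n)$, we find the limiting share of rows that must be read, and approach it without knowing any count (Theorem 2).
- **A guarantee for the search.** An adaptive optimizer built from softmax draws and full evaluations keeps its law exactly (Corollary 3). A hard acceptance threshold can also be made lossless, if proposals can be redrawn and their chance of winning has a known bound below one (Proposition 4).

**Practical takeaway.** If a validation score is used only in a softmax draw, it need not be computed for the draw to be exact. The rows needed fall roughly as the inverse of the candidate's gap, and there is no error budget to divide over the run. Our results are theoretical, and the constant in Theorem 1 is not optimized.

## 2 RELATED WORK

**Racing on a finite population.** Chen & Ghahramani (2016) treat the same sampling problem by combining Gumbel perturbations with racing on subsampled rows. Their output is correct up to a chosen error probability, as are the decisions of Anonymous (2026). Sui & Tang (2026) obtain error-free top-$k$ decisions from deterministic certificates. Our samplers are exact in law, although they usually stop without a deterministic certificate about the counts. Like Anonymous (2026), we measure deployable rules against an oracle that knows the counts but must remain valid on every input.

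**Bernoulli factories.** Exact simulation from coins of unknown bias goes back to Keane & O'Brien (1994). The closest result is the exponential Bernoulli race of Dughmi et al. (2017), which samples softmax exactly with $O(m^2\lambda^4\log(m\lambda))$ expected samples. For two alternatives, softmax is Barker's acceptance rule. Gonçalves et al. (2017) give a factory for it, and Stumpf-Fétizon & Gonçalves (2025) give one with quadratic scaling. Fotakis et al. (2022) build exact samples from pairwise comparisons. Zhang et al. (2020) give quadratic upper and lower bounds for minibatch chains that keep the stationary law while changing the transitions.

So neither exactness nor a quadratic dependence on $\lambda$ for two alternatives is new. What we add is the dependence on each candidate's log-odds for any number of candidates, the matching lower bound, and the finite-population constant. We know of no earlier version of these.

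**Tools we borrow.** The first sampler uses the Poisson coin, Wald's (1947) sequential test in its gambler's-ruin form, and Hájek's (1964) rejective sampling with sample size one. The second searches over bounds on perturbed scores, as in A\* sampling (Maddison et al., 2014). It then corrects an approximate draw by a rare exhaustive computation, an idea familiar from Jerrum et al. (1986). The lower bounds are changes of measure. Proposition 4 combines the reweighting idea of lazy ABC (Prangle, 2016) with a factory of Huber (2016).

## 3 METHOD

### 3.1 SETTING

There are $m\ge2$ candidates and $n$ rows. Candidate $j$ has a fixed vector of scores with total $T_j$ and accuracy $p_j=T_j/n$. Scores are binary unless stated otherwise. Given known weights $w_j>0$ and an inverse temperature $\lambda>0$, put

$$x_j=\lambda p_j+\log w_j,\qquad \Lambda=\log\sum_i e^{x_i},\qquad \Lambda_j=\log\sum_{i\ne j}e^{x_i},\qquad \pi_j=e^{x_j-\Lambda}.$$

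The *break-even accuracy* $q_j=(\Lambda_j-\log w_j)/\lambda$ is the value of $p_j$ at which $\pi_j$ would be $1/2$. Write

$$\Delta_j=|p_j-q_j|,\qquad g_j=\lambda\Delta_j=|x_j-\Lambda_j|=\Big|\log\frac{\pi_j}{1-\pi_j}\Big|.$$

Against a single incumbent of equal weight, $\Delta_j$ is the usual accuracy gap.

A *sampler* reads entries adaptively, with any internal randomness, halts almost surely, and outputs $t\ge1$ indices. It is *lossless* if, for every score matrix, these are independent draws from $\pi$. Its cost $N_j$ is the number of distinct rows of candidate $j$ that it reads. Arithmetic is exact and is not charged.

Let $N_j^*$ be the infimum of $\mathbb E N_j$ over all lossless samplers when the vector of $j$ is uniformly permuted and the other vectors are fixed. The *lossless ceiling* on skipped rows is $n-N_j^*$. A sampler in this infimum may be designed for the true counts and for this particular $j$, and it may read every other candidate for free.

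### 3.2 THE COST OF AN EXACT DRAW

**Theorem 1 (Optimal order for every candidate).**

*(a) There are an absolute constant $C$ and a lossless sampler, given only $(n,\lambda,w,t)$, with the following property. For every $\lambda\ge1$, every matrix with entries in $[0,1]$, and every $j$,*

$$\mathbb E N_j\le\min\Big\{n,\;Ct\Big(\lambda+\frac{\lambda^2}{1+g_j}\Big)\Big\}.$$

*(b) For each $\kappa\in(0,1/2)$ there is $c_\kappa>0$ such that, for binary scores with $p_j,q_j\in[\kappa,1-\kappa]$ and $\min(\lambda,n)\ge200/\kappa$,*

$$N_j^*\ge c_\kappa\min\Big\{n,\;\frac{t\lambda^2}{1+g_j}\Big\}.$$

Under the assumptions of (b) we have $g_j\le\lambda$, so the two bounds have the same order.

The sampler rests on one identity. Toss independent coins with odds $e^{x_j-\theta}$. Given that exactly one shows heads, its index has law $\pi$, whatever $\theta$ is. A random walk driven by sampled rows produces each coin, and the walk is short when $x_j$ is far from $\theta$.

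The difficulty is choosing $\theta$. It must make a single head likely, it must lie at distance of order $g_j$ from every $x_j$, and it must be found within every candidate's budget. We find it by running the walks for all thresholds on the same data (Appendix A). The lower bound is in Appendix B.

**Total cost.** At most $\sqrt m$ candidates have $\pi_j\ge m^{-1/2}$, and the others have $g_j\ge\log(\sqrt m-1)$. One draw therefore costs

$$O\big(m\lambda+m\lambda^2/\log m\big)$$

reads. The proof counts repeated reads, so this also holds in the independent-sample model of Dughmi et al. (2017). The order cannot be improved when $\lambda\ge\max(800,4\log m)$: apply (b) with equal weights, all $p_j=1/2$, $\kappa=1/4$ and an even $n\ge\lambda^2$.

### 3.3 THE LOSSLESS CEILING

When the cost is comparable to $n$, the constant decides how much is saved. Put $\beta=\lambda/n$, so that one more correct row multiplies a candidate's odds by $e^\beta$. Put $\sigma_j^2=p_j(1-p_j)$.

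**Theorem 2 (Limiting share of rows).** *Fix $t\ge1$ and $\kappa>0$. Consider any sequence of binary instances, each with a designated candidate $j$, along which*

$$\beta\to0,\qquad\pi_j\to0,\qquad\sigma_j^2\ge\kappa.$$

*The number of candidates and their weights are arbitrary. Then*

$$\frac{N_j^*}{n}=f_j+o(1),\qquad\text{where}\quad f_j=\frac{t\beta\sigma_j^2}{t\beta\sigma_j^2+2\Delta_j}.$$

*Moreover, for every $\delta>0$ there is a lossless sampler, given only $(n,\lambda,w,t,\kappa,\delta)$, with $\mathbb E N_j/n\le f_j+\delta+o(1)$ along every such sequence.*

Only the cost statement is asymptotic. The sampler is exact at every size and on every matrix. It knows neither the counts nor $j$, so it approaches the ceilings of all qualifying candidates at once.

The natural first attempt is to maximize $x_j$ plus Gumbel noise. The left tail of that noise is doubly exponential, which is too thin to hide the error of a partial evaluation. We replace it by an exponential tail, and show that this raises no selection probability by more than a factor $1+\varepsilon$, for any number of candidates. A rare full evaluation then removes the remaining bias (Appendix C).

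For a sense of scale, take $t=1$, $\sigma_j^2=1/4$, $\beta=1/2$ and $\Delta_j=0.053$, the median gap reported for GEPA by Anonymous (2026). The formula gives a skipped share of 46%. This only evaluates the limit; it is not a guarantee at 300 rows.

### 3.4 THE WHOLE RUN

Call an optimizer *softmax-based* if it learns about validation scores only through softmax draws with $\lambda\ge1$ and through explicit full evaluations. Its proposals, pools, weights, temperatures and stopping time may depend arbitrarily on its history.

**Corollary 3 (The search is unchanged).** *Answer each draw of a softmax-based optimizer with the sampler of Theorem 1 or Theorem 2, using fresh randomness and reporting only the selected index. Then the entire run has the same law as under full evaluation. With the sampler of Theorem 1, the expected number of rows read for draws is at most*

$$C\,\mathbb E\sum_{\text{draws}}\ \sum_{j\in\text{pool}}\Big(\lambda+\frac{\lambda^2}{1+g_j}\Big),$$

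*where the expectation is over the original optimizer's run.*

*Proof.* Given everything before it, each answer has the softmax law specified by the optimizer's history. Induction on the number of requests gives equality in law. Apply Theorem 1(a) conditionally to each draw and sum. □

A candidate that loses a draw stays available and can become a parent later, with exactly its original probability.

With a hard threshold, the randomness of the proposals can take over the role of the softmax. Consider a step that draws a candidate from a law $Q$ and returns it if its count is at least $B$. Otherwise the step reports only a failure. Both $Q$ and $B$ may depend on the history.

**Proposition 4 (Hard thresholds).** *Suppose $Q$ can be sampled repeatedly and $\rho=Q(\text{count}\ge B)\le1-\eta$ for a known $\eta\in(0,1)$. Let $R$ be an early-rejection rule whose rejection probability is a known function $r(T)$ of the count, with $r(T)\le\alpha\le\eta/4$ for $T\ge B$. The step can then be simulated exactly with at most $1+76\alpha/\eta^2$ trials in expectation. A trial is one fresh proposal, audited by $R$ and fully evaluated if it survives.*

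The rules of Anonymous (2026) are of this kind. The proof is in Appendix D.

## 4 DISCUSSION

**Why the gap enters to the first power.** A level-$\alpha$ certificate has to exclude a candidate at the boundary, which takes about $\log(1/\alpha)/\Delta^2$ rows. A lossless sampler must also treat correctly a candidate lying $\Delta$ *above* break-even, which loses with probability about $e^{-\lambda\Delta}$. Excluding it at that level takes about $\lambda\Delta/\Delta^2=\lambda/\Delta$ rows. The temperature thus sets a separate error level for each gap. The chance of dismissing a good candidate becomes part of the probability with which it was meant to lose.

### 4.1 LIMITATIONS

Corollary 3 does not cover optimizers that use per-row vectors or numerical scores without paying for them, such as GEPA's Pareto selection or MIPROv2's surrogate. Introducing a softmax into such an optimizer changes it. Proposition 4 needs extra proposals and a valid bound on $\rho$.

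The lower bounds concern draws from a fixed pool; we do not claim optimality for a whole adaptive run. They also show that cost grows with $t$, so a pool that is drawn from often enough leaves little to skip.

Theorem 2 has additive error $o(n)$ and gives no sharp constant when $f_j\to0$. We do not bound the computation time of its sampler. We report no experiments.

## A PROOF OF THEOREM 1(a)

It suffices to treat $t=1$ and to count reads with repetition. Independent repetitions give general $t$, and caching gives the cap $n$. Put

$$k=\lceil\lambda\rceil,\qquad D(u)=k+\frac{k^2}{1+u}\quad(u\ge0).$$

The function $D$ is decreasing and at most $2k^2$. We show that candidate $j$ needs $O(D(g_j))$ reads in expectation. All implied constants in this appendix are absolute.

### A.1 PROBES AND WALKS

A standard logistic variable has distribution function $1/(1+e^{-u})$.

**Lemma 5.** *With at most $e$ expected reads of candidate $j$, one can sample a* probe *$Z=x_j+kL$, where $L$ is standard logistic.*

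*Proof.* In one trial, read a Poisson$(\lambda/k)$ number of uniformly random rows, with replacement. Let each pass independently with probability equal to its score. All of them pass with probability $r=e^{-\lambda(1-p_j)/k}\ge1/e$. Repeat until this happens. By Wald's identity the expected number of reads is $(\lambda/k)/r\le e$.

Let $V$ be a sum of independent standard exponentials, one per trial, and let $E$ be one more. Then $rV$ is standard exponential, and

$$\lambda+\log w_j+k\log(E/V)=x_j+k\log\big(E/(rV)\big).$$

The left side is computable, and the last logarithm is standard logistic. □

Give each candidate a sequence of independent probes. For a threshold $\theta$, its *walk at $\theta$* starts at 0. It steps up for each probe that is at least $\theta$, and down otherwise. Let $\tau(\theta)$ be the first time it reaches $\pm k$. The candidate is *high at $\theta$* if the walk stops at $k$, and *low at $\theta$* if it stops at $-k$.

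The walks at different thresholds share their probes and are ordered pathwise. So a candidate that is high at $\theta$ within $s$ steps is high within $s$ steps at every smaller threshold. The same holds for low and larger thresholds.

**Lemma 6.** *Fix a candidate with parameter $x$ and a threshold $\theta$, and let $u=|x-\theta|$.*

1. *The odds of high against low are $e^{x-\theta}$, and the verdict is independent of $\tau(\theta)$.*
2. *$\mathbb E\tau(\theta)\le8D(u)$.*
3. *If $u\ge1$, then $\mathbb P(\tau(\theta)>24D(u))\le e^{-u}$.*

*Proof.* The odds of an up step are $e^{(x-\theta)/k}$. Reflection pairs each path stopping at $k$ with a path of the same length stopping at $-k$. Their probabilities are in the ratio $e^{x-\theta}$, which proves (1).

For the rest, assume by symmetry that the walk $S_s$ drifts upward. Its drift is $\tanh h$, where $h=u/(2k)$. Before stopping, $(S_s+k)^2-s$ is a submartingale, so $\mathbb E\tau\le4k^2$. Wald's identity and $\tanh h\ge h/(1+h)$ give $\mathbb E\tau\le k+2k^2/u$. Use the first bound for $u\le1$ and the second for $u\ge1$ to get (2).

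Finally, $\mathbb Ee^{-hS_1}=1/\cosh h$, so

$$\mathbb P(\tau>s)\le\mathbb P(S_s<k)\le e^{u/2}(\cosh h)^{-s}.$$

Integrating the bound on $\tanh$ gives $\log\cosh h\ge h^2/(2+2h)$. The right side is therefore at most $e^{-u}$ once $s\ge6k+12k^2/u$. This holds for $s=\lfloor24D(u)\rfloor$ when $u\ge1$. □

Define $y_j=\sup\{\theta:j\text{ is high at }\theta\}$. Being high at $\theta$ implies $y_j\ge\theta$, and being low implies $y_j\le\theta$. By Lemma 6(1), $y_j-x_j$ is standard logistic. We will also use that, for any set $G$ of candidates,

$$\mathbb P(\text{no member of }G\text{ is high at }\theta)=\prod_{i\in G}\frac1{1+e^{x_i-\theta}}\le\Big(\sum_{i\in G}e^{x_i-\theta}\Big)^{-1}.\tag{1}$$

For $s\ge k$, let $\ell(s)$ be the largest threshold at which some candidate is high within $s$ steps. It exists and equals one of the probes. It is nondecreasing in $s$ and at most $\max_jy_j$.

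**Lemma 7.** *If $u\ge1$ and $s\ge24D(u)$, then $\mathbb P(\ell(s)<\Lambda-4u)\le2e^{-u}$.*

*Proof.* Suppose some $x_i\ge\Lambda-2u$. By Lemma 6, that candidate is high at $\Lambda-4u$ within $s$ steps, except with probability at most $2e^{-2u}$.

Otherwise every $x_i$ lies at least $u$ below $\theta=\Lambda-u$. By (1), some candidate is high at $\theta$, except with probability at most $e^{-u}$. Condition on all the verdicts and take the high candidate of least index. By Lemma 6(1) and (3), it needs more than $s$ steps with probability at most $e^{-u}$. □

### A.2 THE SAMPLER

Repeat the following *attempt*, with fresh randomness, until it returns an index.

1. **Pilot.** Start with all candidates live. For $s=k,2k,4k,\dots$:
   - Extend each live candidate's sequence to $s$ probes and compute $\ell(s)$.
   - Retire each live candidate that is low at $\ell(s)-2k^2/s$ within $s$ steps.
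   - If one candidate remains or $s\ge48k^2$, set $\hat\theta=\ell(s)-k^2/s$ and end the pilot.
2. **Threshold.** Draw $\theta$ uniformly from $[\hat\theta-14,\hat\theta+14]$.
3. **Draw.** With new probes, run the walk at $\theta$ for every candidate, retired or not. If exactly one is high, return it.

The pilot can compute $\ell(s)$ from the live candidates alone. Indeed, a candidate retired at time $s'$ has $y_j<\ell(s')$, so it attains neither that value nor any later one.

**Exactness.** Given $\theta$, the attempt returns $j$ with probability

$$\frac{e^{x_j-\theta}}{\prod_i(1+e^{x_i-\theta})}.\tag{2}$$

This is $\pi_j$ times a factor that does not depend on $j$. So a successful attempt returns an index with law $\pi$.

**Lemma 8.** *An attempt succeeds with probability at least an absolute positive constant.*

*Proof.* Order the candidates so that $x_1\ge x_2\ge\cdots$. We first show that $\Lambda_1-13\le\hat\theta\le\Lambda+13$ with probability at least $1/2$.

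For the upper bound, $\hat\theta\le\max_jy_j$. A union bound shows that this exceeds $\Lambda+13$ with probability at most $e^{-13}$.

For the lower bound, consider the two ways the pilot can end.

- At the first time $s\ge48k^2$ of the schedule, Lemma 7 with $u=3$ gives $\ell(s)-k^2/s\ge\Lambda-13$, except with probability at most $2e^{-3}$.
- If only one candidate remains, then $\hat\theta\ge y_i$ for all other $i$. The even-indexed candidates carry at least half of $e^{\Lambda_1}$, and the odd-indexed ones carry at least as much. By (1), both groups contain a candidate high at $\Lambda_1-13$, except with probability at most $4e^{-13}$. One of these two has retired, so $\hat\theta\ge\Lambda_1-13$.

The three exceptional probabilities sum to less than $1/2$.

Given such a $\hat\theta$, we have $\theta\in[\Lambda_1-1,\Lambda+1]$ with probability at least $1/14$. For such a $\theta$, put $O=e^{\Lambda-\theta}\ge1/e$. Summing (2) over $j$ gives at least

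$$\frac{O}{1+O}\exp\big(-e^{\Lambda_1-\theta}\big)\ge\frac{e^{-e}}{1+e}.\qquad\square$$

### A.3 THE COST

Let $s_j$ be the number of probes of candidate $j$ used by the pilot. Then $k\le s_j<96k^2$.

**Lemma 9.** $\mathbb Es_j^2=O(D(g_j)^2)$.

*Proof.* For $g_j\le16$ this follows from $s_j<96k^2$. Otherwise put $u=g_j/16$, and let $s$ be the first time in the schedule with $s\ge24D(u)$. Then $s=O(D(g_j))$ and $2k^2/s\le4u$.

Let $\theta_0=(x_j+\Lambda_j)/2$. Since $\Lambda\ge\max(x_j,\Lambda_j)=\theta_0+8u$, Lemma 7 gives

$$\ell(s)-2k^2/s\ge\theta_0,\tag{3}$$

except with probability at most $2e^{-u}$.

If $x_j<\Lambda_j$, then $x_j=\theta_0-8u$. By Lemma 6, $j$ is low at $\theta_0$ within $s$ steps, except with probability at most $2e^{-8u}$. Together with (3), this gives $s_j\le s$.

If $x_j>\Lambda_j$, then $\Lambda_j=\theta_0-8u$. Each $i\ne j$ fails to be low at $\theta_0$ within $s$ steps with probability at most $2e^{x_i-\theta_0}$. These bounds sum to $2e^{-8u}$. If none fails and (3) holds, the pilot has ended by time $s$, and again $s_j\le s$.

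In both cases $\mathbb Es_j^2\le s^2+4e^{-g_j/16}(96k^2)^2=O(D(g_j)^2)$. □

It remains to bound the cost of step 3. If $j$ was retired, then

$$y_j\le\ell(s_j)-2k^2/s_j\le\hat\theta-k^2/s_j.$$

If $j$ was the only survivor, then $y_j\ge\ell(s_j)=\hat\theta+k^2/s_j$. In either case,

$$\frac{k^2}{s_j}\le|\hat\theta-y_j|\le|\theta-x_j|+14+|y_j-x_j|\le(1+|\theta-x_j|)(15+|y_j-x_j|).$$

Hence

$$D(|\theta-x_j|)\le(16+|y_j-x_j|)\,s_j.$$

In the remaining case $s_j\ge48k^2$, and this inequality holds because $D\le2k^2$.

The logistic variable $y_j-x_j$ has a finite second moment. By Lemma 6(2), Cauchy–Schwarz and Lemma 9, one attempt uses $O(D(g_j))$ probes of candidate $j$ in expectation.

Attempts are independent and identically distributed, so Lemma 8 and Wald's identity give the same order for the whole sampler. Each probe is requested before its own randomness is drawn, so Lemma 5 converts probes to reads with a factor of at most $e$. Since $k\le2\lambda$, the claim follows. □

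## B THE LOWER BOUNDS

Fix $j$ and drop its subscript. Hold the other vectors fixed, so that $q$ is fixed. Let $\mathbb P_T$ be the law of the sampler's run when the vector of $j$ is uniform among those with $T$ ones.

Whichever unread row the sampler chooses next, the outcomes it sees form a sample without replacement. Extend that sample if the sampler stops early. An event of the form $\{N\le r,\ \text{output}\in A\}$ is then determined by the first $r$ outcomes and by randomness whose law does not depend on $T$.

**Proof of Theorem 1(b).** Suppose $p\le q$. The other case is the same with $p'$ below $q$ and with "selected" and "not selected" exchanged.

Choose $p'=T'/n$ so that $d=p'-q$ satisfies

$$\frac{\kappa\Delta}{8}+\frac{50}{\lambda}\le d\le\frac{\kappa\Delta}{8}+\frac{50}{\lambda}+\frac1n.$$

The assumptions give $p'\in[\kappa/2,1-\kappa/2]$. Let $r=\lfloor6\,\mathbb E_TN\rfloor$. If $r>\kappa n/4$ we are done, so assume otherwise.

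Let $A$ be the event that $j$ is not selected in at least $t/4$ of the draws. Under $T$, the expected number of such draws is at least $t/2$, so $\mathbb P_T(A)\ge1/3$. Under $T'$, each draw misses $j$ with probability at most $e^{-\lambda d}$. Since $\lambda d\ge50$,

$$\mathbb P_{T'}(A)\le2^te^{-t\lambda d/4}\le e^{-t\lambda d/5}.$$

By Markov's inequality, $\mathbb P_T(A\cap\{N\le r\})\ge1/6$. By data processing, the Kullback–Leibler divergence of the law of the first $r$ outcomes under $T$ from that under $T'$ is at least

$$\frac{t\lambda d}{30}-\log2\ge\frac{t\lambda d}{60}.$$

At each of those $r$ reads, the two conditional success probabilities differ by at most $2(\Delta+d)$. The one under $T'$ lies in $[\kappa/4,1-\kappa/4]$. The chain rule and the $\chi^2$ bound show that the divergence is at most $32r(\Delta+d)^2/\kappa$.

Since $\Delta\le8d/\kappa$, we obtain $r\ge c\,t\lambda/d$ with $c>0$ depending only on $\kappa$. Finally $d\le50(1+g)/\lambda+1/n$, which gives the stated bound. □

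**Proof of the lower bound in Theorem 2.** Pass to a subsequence with $f_j\to f$. We may assume $f>0$, so that $\Delta=O(\beta)$. Since $\pi_j\to0$, we have $p<q$ and $g=\beta n\Delta\to\infty$. Hence $\beta^2n\to\infty$.

Fix $a\in(0,f)$ and put

$$r=\lfloor an\rfloor,\qquad d=\Big\lceil t\beta n\sigma^2\,\frac{1-a}{a}\Big\rceil,\qquad T'=T+d.$$

Then $d=o(n)$ and $d^2/n\to\infty$. Because $2\Delta=t\beta\sigma^2(1-f_j)/f_j$ and $a<f$,

$$\limsup\,n\Delta/d<1/2.\tag{4}$$

If the first $r$ outcomes contain $s$ ones, the log-likelihood ratio of $T$ to $T'$ is

$$W=-\sum_{i=0}^{s-1}\log\Big(1+\frac d{T-i}\Big)-\sum_{i=0}^{r-s-1}\log\Big(1-\frac d{n-T-i}\Big).$$

Under $T$ we have $s=aT+O_P(\sqrt n)$. With probability tending to one, all the denominators are therefore of order $n$. Expand the logarithms.

- Both $\sum1/(T-i)$ and $\sum1/(n-T-i)$ equal $-\log(1-a)+O_P(n^{-1/2})$. The linear terms contribute $O_P(d/\sqrt n)$.
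- The quadratic terms contribute $\frac{d^2}{2}\cdot\frac a{1-a}\big(\frac1T+\frac1{n-T}\big)(1+o_P(1))$.
- The remainder is $O_P(d^3/n^2)$.

Thus

$$W=\frac{d^2a}{2n\sigma^2(1-a)}(1+o_P(1))=\frac{t\beta d}{2}(1+o_P(1)).$$

Let $E$ be the event that $N\le r$ and $j$ is never selected. Losslessness gives $\mathbb P_{T'}(E)\le e^{-t\beta(d-n\Delta)}$. By (4), we can choose $\gamma$ with $1/2<\gamma<1-\limsup n\Delta/d$. Since $\beta d\to\infty$,

$$\mathbb P_T(E)\le\mathbb P_T(W>\gamma t\beta d)+e^{\gamma t\beta d}\,\mathbb P_{T'}(E)\to0.$$

Under $T$, candidate $j$ is selected with probability at most $t\pi_j\to0$. So $\mathbb P_T(N\le r)\to0$, uniformly over lossless samplers, and $\liminf N^*/n\ge a$. Let $a\uparrow f$. □

## C THE SAMPLER OF THEOREM 2

Fix $\varepsilon\le\min(\kappa,\delta/6,1/2)$ with $1/\varepsilon$ an integer, and put $b=(1+\varepsilon)t\beta$. If $b\ge\varepsilon$, the sampler reads everything. Assume from now on that $b<\varepsilon$.

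**Step 1: a perturbation with a thicker left tail.** For $v_0\ge2$, define

$$\psi(v)=\begin{cases}v,&0\le v\le v_0,\\ v_0+(1+\varepsilon)\log(v/v_0),&v>v_0,\end{cases}\qquad I=\int_0^\infty e^{-\psi(v)}\,dv=1+e^{-v_0}\Big(\frac{v_0}{\varepsilon}-1\Big).$$

Choose $v_0$ so large that $1<I^t\le1+\varepsilon$. The function $\psi$ is increasing and concave, with $\psi(0)=0$ and $\psi'\le1$. In particular it is subadditive.

Let $Y_1,\dots,Y_m$ be independent, with distribution functions $F_j(y)=\exp(-\psi(e^{x_j-y}))$. Let $\tilde\pi_j$ be the probability that $Y_j$ is the largest. Substituting $v=e^{\Lambda-y}$ and using subadditivity gives

$$\tilde\pi_j=\pi_j\int_0^\infty\psi'(\pi_jv)\exp\Big(-\sum_i\psi(\pi_iv)\Big)\,dv\le I\pi_j.\tag{5}$$

Subadditivity also gives

$$\mathbb P\big(\max_iY_i\le\Lambda-u\big)\le e^{-\psi(e^u)}.\tag{6}$$

**Step 2: upper bounds from partial evaluations.** Fix a candidate with scores $z_1,\dots,z_n$, and drop its subscript. Give each row an independent uniform mark in $[0,1]$. At *look* $a\in\{\varepsilon,2\varepsilon,\dots,1-\varepsilon\}$, the rows read so far form the set $S_a$ of rows with mark at most $a$. For $c\in\{\varepsilon,2\varepsilon,\dots,1\}$, put

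$$M_{a,c}=e^{-bcn}\prod_{i\in S_a}\Big(1+\frac{e^{b(c-z_i)}-1}{a}\Big).$$

Every factor is positive because $b<\varepsilon\le a$. Independence of the marks gives $\mathbb EM_{a,c}=e^{-bT}$.

Let $K=v_0+\log(t/\varepsilon)$. With probability $\varepsilon$, independently of the marks, set $U(a)=+\infty$ at every look. Otherwise set

$$U(a)=\log w+K-\frac{1}{(1+\varepsilon)t}\log\Big(\varepsilon^2\max_{a'\le a,\ c}M_{a',c}\Big).$$

This is nonincreasing in $a$ and is known at look $a$. There are at most $\varepsilon^{-2}$ pairs $(a',c)$, so Markov's inequality gives

$$\mathbb P(U(1-\varepsilon)\le y)\le\min\big\{1-\varepsilon,\ e^{-(1+\varepsilon)t(x-y+K)}\big\}\le F(y)^t.\tag{7}$$

To check the last inequality, put $v=e^{x-y}$. If $v\le\varepsilon/t$, then $F(y)^t\ge1-tv\ge1-\varepsilon$. If $v>\varepsilon/t$, then

$$(1+\varepsilon)(\log v+K)=(1+\varepsilon)\big(v_0+\log(tv/\varepsilon)\big)\ge\psi(v).$$

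By (7), $U(1-\varepsilon)$ stochastically dominates the maximum of $t$ independent variables with law $F$. The quantile coupling therefore provides variables $Y^1,\dots,Y^t$ that are independent with law $F$ and are all at most $U(1-\varepsilon)$.

This coupling depends only on the candidate's score vector. Once that vector has been read in full, the sampler can generate $Y^1,\dots,Y^t$ conditionally on the observed $U(1-\varepsilon)$. For the analysis, regard them as defined from the start. Different candidates use independent randomness.

**Step 3: the sampler.** With probability $I^{-t}$, proceed as follows. Every candidate starts with bound $+\infty$. For $r=1,\dots,t$:

1. Among the candidates not yet fully read, take one with the largest current bound $U$.
2. If that bound is at least the largest $Y^r$ generated so far, advance the candidate by one look and return to 1. Advancing past the last look means reading the remaining rows and generating its $Y^1,\dots,Y^t$.
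3. Otherwise, or if all candidates are fully read, output the candidate with the largest generated $Y^r$.

The $r$-th output is $\arg\max_iY_i^r$, so this branch has law $\tilde\pi^{\otimes t}$.

With the remaining probability $1-I^{-t}\le\varepsilon$, read the whole matrix and draw from

$$\frac{\pi^{\otimes t}-I^{-t}\tilde\pi^{\otimes t}}{1-I^{-t}}.$$

By (5) this is a probability distribution. The mixture of the two branches is exactly $\pi^{\otimes t}$, so the sampler is lossless.

**Step 4: the cost.** During draw $r$ of the first branch, a candidate is advanced only when its bound is at least $\max_iY_i^r$. If the maximizer has been fully read, this is the test in item 2. If it has not, its own bound is at least that maximum, and the chosen bound is no smaller. Thus candidate $j$ is never advanced beyond look $a$ on the event

$$U_j(a)<\min_r\max_iY_i^r.\tag{8}$$

Take a sequence as in the theorem, and pass to a subsequence with $f_j\to f$. If $f>1-4\varepsilon$, the required bound is trivial. Otherwise choose a look $a\in[f+3\varepsilon,f+4\varepsilon)$. Since $f<1$, the identity

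$$g_j=t\beta^2n\sigma_j^2\,\frac{1-f_j}{2f_j}$$

shows that $\beta^2n=O(g_j)$. Also $g_j\to\infty$ and, eventually, $\Lambda\ge\Lambda_j=x_j+g_j$. By (6), the right side of (8) is at least $x_j+g_j-O_P(1)$.

For the left side, choose a grid point $c$ with $|c-p_j|\le\varepsilon$. Then

$$\frac1n\sum_i(c-z_i)^2\le\sigma_j^2+\varepsilon^2\le(1+\varepsilon)\sigma_j^2.$$

For fixed $a$ and $h\to0$,

$$\log\Big(1+\frac{e^h-1}{a}\Big)=\frac ha-\frac{(1-a)h^2}{2a^2}+O(|h|^3).$$

It follows that $-\log M_{a,c}$ has variance $O(\beta^2n)$ and mean at most

$$bT_j+(1+\varepsilon)\,b^2n\sigma_j^2\,\frac{1-a}{2a}+O(\beta^3n).$$

Unless $U_j$ was set to $+\infty$, Chebyshev's inequality now gives

$$U_j(a)\le x_j+(1+\varepsilon)^2\,\frac{1-a}{a}\cdot\frac{f}{1-f}\,g_j+o_P(g_j).$$

The coefficient of $g_j$ is below one, because $(1+\varepsilon)^2f\le(1+3\varepsilon)f<a$ and $1-a<1-f$. So (8) holds with probability at least $1-\varepsilon-o(1)$.

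The expected size of $S_a$ is $an$. Adding the chance that (8) fails and the chance of the second branch,

$$\frac{\mathbb EN_j}{n}\le a+2\varepsilon+o(1)\le f+6\varepsilon+o(1).$$

This proves the claim about the sampler. The estimates do not depend on the arrangement of the vector, and $\delta$ is arbitrary. Hence $N_j^*/n\le f_j+o(1)$, and Appendix B supplies the reverse inequality. □

## D PROOF OF PROPOSITION 4

We use the following theorem of Huber (2016). Let $A>1$ and $\xi\in(0,1)$ be known. Given independent coins of unknown bias $p$ with $Ap\le1-\xi$, one can toss a coin of bias exactly $Ap$ using at most $9.5A/\xi$ of them in expectation.

In a trial, draw a candidate from $Q$ and audit it with $R$. If it survives and its count is $T\ge B$, keep it with probability $(1-\alpha)/(1-r(T))\le1$. Every winner is then kept with probability exactly $1-\alpha$. So a trial succeeds with probability $p=(1-\alpha)\rho$, and a kept candidate has law $Q(\cdot\mid\text{count}\ge B)$.

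Put $A=1+\eta/2$ and $\xi=\eta/2$, so that $Ap\le1-\xi$. Put

$$\gamma=\frac{2\alpha}{(1-\alpha)\eta}\le\frac{8\alpha}{3\eta}<1.$$

With probability $1-\gamma$, use a single trial as the coin. With probability $\gamma$, run Huber's factory on independent trials. The resulting coin shows heads with probability

$$(1-\gamma)p+\gamma Ap=\frac{p}{1-\alpha}=\rho.$$

On tails, report a failure. On heads, return the first candidate kept. There is one almost surely: a factory that could output heads after seeing only tails would do so with positive probability at $p=0$. The coin depends only on which trials succeeded, so the returned candidate has the correct conditional law.

The expected number of trials is at most $1+9.5\gamma A/\xi\le1+76\alpha/\eta^2$. □
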